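\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\dist}{dist}
\newcommand{\W}{\mathrm{W}}
\newcommand{\APS}{\mathrm{APS}}
\newcommand{\E}{\mathsf{E}}

\title{Average Distance Queries through Uniform Samples and Pivots:\\
A Short Proof of the Chechik--Cohen--Kaplan Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chechik, Cohen and Kaplan proved that $O(\epsilon^{-2})$ single-source
distance computations give unbiased estimates of the average distance
of every node of a graph, with coefficient of variation $\epsilon$.
With $O(\epsilon^{-2}\log n)$ computations, all $n$ estimates have
relative error at most $\epsilon$ with high probability. Their proof,
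like the shorter ones based on sensitivity sampling, constructs a
nonuniform distribution that suits all nodes at once. We give a proof
that needs no such distribution and no approximate 1-median. We take
the ordinary estimate from a uniform sample and subtract the error
that this estimate makes at the nearest of a few random pivots. The
analysis uses one triangle inequality and the fact that a minimum is
at most a geometric mean, and it gives both guarantees together. The
variance bound needs only $\lceil\epsilon^{-2}\rceil+2$ uniformly
random sources. One more lemma gives the companion theorems on point
queries and on the all-pairs sum in metric spaces, also at full
strength.
\end{abstract}

\section{Introduction}

Closeness centrality, which goes back to Bavelas~\cite{Bav}, ranks
the nodes of a network by their average distance to the other nodes.
For a point $z$ and a set $V$ of $n\geq 2$ points, write
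\[
\W(z)=\sum_{v\in V}\dist(z,v)\ .
\]
The average distance from $z$ is $\W(z)/n$, and the centrality of a
node $z$ is $(n-1)/\W(z)$. A small relative error in $\W(z)$ therefore
means a small relative error in both.

The set $V$ is either the node set of a connected undirected graph
with nonnegative edge lengths or a subset of a metric space. We use
only symmetry and the triangle inequality, so round-trip distances in
strongly connected digraphs are covered too. We assume that some
distance within $V$ is positive, which makes $\W(z)>0$ for every $z$.
(Otherwise $\W(z)=n\dist(z,v)$ for any $v\in V$.) There are three
tasks.
\begin{itemize}
\item {\em All-nodes sums:} estimate $\W(z)$ for every $z\in V$.
\item {\em Point queries:} summarize $V$ so that $\W(z)$ can be
estimated for any point $z$ of the ambient metric space.
\item {\em All-pairs sum:} estimate
$\APS(V)=\frac12\sum_{z\in V}\W(z)$.
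\end{itemize}

In a graph we count single-source computations, each of which returns
the distances from one node to all of $V$. In a metric space we count
individual distances. The coefficient of variation (CV) of an unbiased
estimate is its standard deviation divided by its mean. Throughout,
$0<\epsilon\leq 1$. A probability is {\em polynomially small} if it is
at most $n^{-a}$, where $a\geq 1$ is a constant of our choice on which
the $O(\cdot)$ notation may depend.

\subsection*{Previous work}

The obvious estimate of $\W(z)$ uses independent uniform points
$s_1,\ldots,s_k\in V$:
\begin{equation}\label{naive:eq}
A(z)=\frac nk\sum_{i=1}^k\dist(z,s_i)\ .
\end{equation}
Eppstein and Wang~\cite{EW} bounded its additive error. Its relative
error can be large, since the sample may miss a few remote points that
account for most of $\W(z)$. Indyk~\cite{Ind99,Ind00} observed that a
uniform sample nevertheless {\em compares} two sums reliably, because
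$|\dist(z,v)-\dist(u,v)|\leq\dist(z,u)$ for all $v$. Carmel and
Krauthgamer~\cite{CK} develop this idea for cost differences relative
to a 1-median.

Cohen, Delling, Pajor and Werneck~\cite{CDPW} assigned to each node a
{\em pivot}, its nearest sampled node. They estimate long distances
through the pivot and short ones by sampling. Their estimator is
biased and uses $O(\epsilon^{-3})$ sources.

Chechik, Cohen and Kaplan~\cite{CCK} obtained unbiased estimates from
$O(\epsilon^{-2})$ sources. They construct {\em universal PPS}
(probability proportional to size) coefficients, which give each $v$
probability $\Omega(\dist(z,v)/\W(z))$ for all $z$ simultaneously.
Their analysis separates near points from far points. It bounds the
variance through the rank of the closest base node, and the tail
through two notions of a well-positioned node. They later extended the
construction to several centers~\cite{one2all}.

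The shortest route to such coefficients that we know is sensitivity
sampling, due to Langberg and Schulman~\cite{LS} and simplified by
Varadarajan and Xiao~\cite[Theorems 7 and 9]{VX}. It has three steps:
find an approximate 1-median, use it to bound the share of each point
in every sum $\W(z)$, and sample according to these bounds. A recent
short argument in this spirit is given by Karthik et
al.~\cite[Lemma 33]{KLRSZ}, who build a weighted sample with failure
probability $\delta$ in $O(n\log(1/\delta))$ time. Feldman and
Langberg~\cite{FL} also sample differences of distances. They replace
each {\em data} point by a center, and their sample is again
nonuniform.

For the all-pairs sum, $O(n\epsilon^{-2})$ uniform pairs
suffice~\cite{Ind99,BGS}. This was reduced to $O(n+\epsilon^{-2})$
distances in~\cite{CCK}. Esfandiari and Mitzenmacher~\cite{EM} reach
that bound, up to logarithmic factors, by another method.

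\subsection*{Contributions and overview}

We give a new proof of the main theorem of~\cite{CCK}. Draw $b$
uniform pivots, compute their sums exactly, and estimate
\begin{equation}\label{est:eq}
\hat\W(z)=A(z)+\W(u)-A(u)\ ,\qquad
\text{where $u$ is the pivot nearest to $z$.}
\end{equation}
A remote point that the sample misses causes almost the same error in
$A(z)$ as in $A(u)$, and the two errors cancel. There is thus no need
to find remote points or to favor them in the sample.

\begin{theorem}[{\cite[Theorem 1.1]{CCK}}]\label{allnodes:thm}
There are unbiased estimates $\hat\W(z)$, for all $z\in V$, with the
following guarantees.
\begin{itemize}
\item With $\lceil\epsilon^{-2}\rceil+2$ single-source computations,
every estimate has CV at most $\epsilon$.
\item With $O(\epsilon^{-2}\log n)$ single-source computations,
\[
\Pr\left[\max_{z\in V}\frac{|\hat\W(z)-\W(z)|}{\W(z)}>\epsilon\right]
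\]
is polynomially small.
\end{itemize}
\end{theorem}

The entire proof is Lemma~\ref{avg:lemma}, a routine fact about
averages, and one paragraph in Section~\ref{nearest:sec}. It uses none
of the three steps of sensitivity sampling, and it has no case
analysis. It also gives slightly more than the original theorem: the
leading constant is $1$, and all sources are uniform and can be chosen
before any distance is computed.

In a metric space, the two companion theorems allow only $O(n)$
distances for preprocessing, so we can compute $\W(u)$ for only a
constant number of pivots. Lemma~\ref{common:lemma} picks one pivot
that serves all queries.

\begin{theorem}[{\cite[Theorem 1.2]{CCK}}]\label{query:thm}
Given $k$, we can compute a sample $S$ of at most $k$ points of $V$,
with positive weights $w_s$, using $O(n)$ time and $O(n)$ distance
computations. For every point $z$ of the metric space, the estimate
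$\sum_{s\in S}w_s\dist(z,s)$ of $\W(z)$ is unbiased, and:
\begin{itemize}
\item $k=O(\epsilon^{-2})$ suffices for CV at most $\epsilon$;
\item $k=O(\epsilon^{-2}\log n)$ suffices for relative error at most
$\epsilon$, except with polynomially small probability.
\end{itemize}
The same guarantees hold with a uniform sample if one precomputed
number is added to the estimate.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.3]{CCK}}]\label{aps:thm}
There are unbiased estimates of $\APS(V)$ with the following
guarantees.
\begin{itemize}
\item CV at most $\epsilon$, using either $O(\epsilon^{-2})$
single-source computations or $O(n+\epsilon^{-2})$ distance
computations.
\item Relative error at most $\epsilon$, except with polynomially
small probability, using either $O(\epsilon^{-2}\log n)$ single-source
computations or $O(n+\epsilon^{-2}\log n)$ distance computations.
\end{itemize}
\end{theorem}

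Several ingredients are borrowed. The form of~\eqref{est:eq} is the
difference estimator, or control variate, of survey
sampling~\cite{SSW}. The nearest pivot comes from~\cite{CDPW}, and the
bound on differences of distances from Indyk. The rule for picking a
common pivot, with its factor $3$, is due to Nemirovsky and
Yudin~\cite{NY}, in the form given by Hsu and Sabato~\cite{HS}. To
obtain the plain weighted sum in Theorem~\ref{query:thm} we use the
sensitivity inequality of~\cite{LS,VX}, which we reprove in one line.
What is new, as far as we know, is the proof through~\eqref{est:eq}
and the use of one moment of the pivot distance to derive all the
variance and tail bounds. The only outside results we use are textbook
inequalities and the alias method for sampling.

\section{Constructing the sample}\label{build:sec}

For all-nodes sums, we draw pivots $u_1,\ldots,u_b$, with $b\geq 2$,
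and sample points $s_1,\ldots,s_k$. All are independent and uniform in
$V$, with repetitions allowed.

\paragraph*{Choosing a common pivot.}
For point queries and for sampling pairs, we use
Algorithm~\ref{common:alg} with $b=\lceil a\log_2 n\rceil+1$.

\begin{algorithm}[h]
\caption{Compute a common pivot\label{common:alg}}
\DontPrintSemicolon
Draw $u_1,\ldots,u_{2b-1}$ independently and uniformly from $V$\;
For a point $y$, let $r(y)$ denote the median of
$\dist(y,u_1),\ldots,\dist(y,u_{2b-1})$\;
$u\gets$ a point $u_j$ with the smallest $r(u_j)$\;
Compute $\dist(u,v)$ for all $v\in V$, and their sum $\W(u)$\;
\Return{$u$}
\end{algorithm}

\paragraph*{Running time.}
Algorithm~\ref{common:alg} performs one single-source computation and
evaluates $O(\log^2 n)$ other distances. In a metric space it takes
$O(n)$ time.

\section{Estimation}\label{est:sec}

\subsection{All nodes of a graph}

Algorithm~\ref{all:alg} evaluates~\eqref{est:eq} at every node with
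$b+k$ single-source computations. For each node it keeps only a
running sum, the nearest pivot so far, and the distance to that pivot.

\begin{algorithm}[h]
\caption{Estimate $\W(z)$ for all $z\in V$\label{all:alg}}
\DontPrintSemicolon
Run single-source computations from $u_1,\ldots,u_b$, recording each
$\W(u_j)$ and, for each $z$, the first pivot $u(z)$ at minimum
distance from $z$\;
Run single-source computations from $s_1,\ldots,s_k$, accumulating
$A(z)$ for each $z$\;
\Return{$\hat\W(z)=A(z)+\W(u(z))-A(u(z))$ for each $z\in V$}
\end{algorithm}

\subsection{Point queries}

Let $u$ be the common pivot. We may assume $k<n$, since otherwise
$S=V$ with unit weights is exact.

In the {\em uniform version}, we store $s_1,\ldots,s_k$ and the number
$\W(u)-A(u)$. To answer a query $z$ we add this number to $A(z)$.

In the {\em weighted version}, we instead draw $s_1,\ldots,s_k$
independently from the distribution
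\begin{equation}\label{q:eq}
q(v)=\frac1{2n}+\frac{\dist(u,v)}{2\W(u)}
\end{equation}
and give $s_i$ the weight $1/(k\,q(s_i))$. The weights of repeated
points are added. The alias method~\cite{Vose} produces $k$
independent draws from a given distribution on $n$ items in $O(n+k)$
time. In both versions, then, preprocessing takes $O(n)$ time and a
query uses at most $k$ distances.

\section{Correctness}\label{correct:sec}

Each of our estimates is an average of terms whose range depends on
the pivots. One moment of this range controls both the variance and
the tail. We write $\|D\|_b=(\E D^b)^{1/b}$ for a random variable
$D\geq 0$.

\begin{lemma}\label{avg:lemma}
Let $b\geq 2$ and $c,\mu>0$. Suppose that the pivots determine a
number $D\geq0$ with $\|D\|_b\leq c\mu$. Suppose also that,
conditioned on the pivots, $X_1,\ldots,X_k$ are independent, have mean
$\mu$, and lie in an interval of length $2D$. Then their average
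$\bar X$ has mean $\mu$ and CV at most $c/\sqrt k$, and
\begin{equation}\label{tail:eq}
\Pr\left[\,|\bar X-\mu|>\epsilon\mu\,\right]\leq
2^{-b}+2e^{-k\epsilon^2/(8c^2)}\ .
\end{equation}
\end{lemma}
\begin{proof}
Each $X_i$ is within $D$ of the midpoint of the interval. Given the
pivots, $\bar X$ therefore has mean $\mu$ and variance at most
$D^2/k$. Hence $\E\bar X=\mu$ and
$\E(\bar X-\mu)^2\leq\|D\|_2^2/k\leq\|D\|_b^2/k\leq c^2\mu^2/k$.

Markov's inequality for $D^b$ gives $\Pr[D>2c\mu]\leq 2^{-b}$. For any
choice of pivots with $D\leq 2c\mu$, the $X_i$ lie in an interval of
length $L=4c\mu$. Hoeffding's inequality~\cite{Hoe} states that the
average of $k$ such independent variables is more than $t$ from its
mean with probability at most $2e^{-2kt^2/L^2}$. Take $t=\epsilon\mu$.
\end{proof}

\subsection{The nearest pivot}\label{nearest:sec}

\begin{proof}[Proof of Theorem~\ref{allnodes:thm}]
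Fix $z$, let $u$ be its nearest pivot, and put $D=n\dist(z,u)$. The
estimate~\eqref{est:eq} is the average of
\begin{equation}\label{X:eq}
X_i=\W(u)+n\bigl(\dist(z,s_i)-\dist(u,s_i)\bigr)\ ,
\qquad i=1,\ldots,k\ .
\end{equation}
Given the pivots, these terms are independent and have mean
$\W(u)+\W(z)-\W(u)=\W(z)$. By the triangle inequality they lie within
$D$ of $\W(u)$. Since $u$ is the nearest of $b$ independent uniform
points,
\[
\E D^b\ \leq\ \E\prod_{j=1}^b n\dist(z,u_j)\ =\ \W(z)^b\ .
\]
So Lemma~\ref{avg:lemma} applies with $\mu=\W(z)$ and $c=1$. For the
first claim, take $b=2$ and $k=\lceil\epsilon^{-2}\rceil$. For the
second, take $b=\lceil\log_2(2n^{a+1})\rceil$ and
$k=\lceil 8\epsilon^{-2}\ln(4n^{a+1})\rceil$. Then~\eqref{tail:eq} is
at most $n^{-a-1}$, and a union bound over the $n$ nodes finishes the
proof.
\end{proof}

\subsection{A common pivot}\label{common:sec}

Up to a constant factor, the output of Algorithm~\ref{common:alg}
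obeys the same moment bound as the nearest pivot, although it does not
depend on $z$.

\begin{lemma}\label{common:lemma}
For every point $z$, the common pivot $u$ satisfies
$\|n\dist(z,u)\|_b\leq 12\,\W(z)$.
\end{lemma}
\begin{proof}
Among the $2b-1$ indices $i$, at least $b$ have
$\dist(z,u_i)\leq r(z)$ and at least $b$ have $\dist(u,u_i)\leq r(u)$.
Some index $j$ has both properties. Every $u_i$ of the first kind is
within $2r(z)$ of $u_j$, so $r(u)\leq r(u_j)\leq 2r(z)$. Thus
$\dist(z,u)\leq r(z)+r(u)\leq 3r(z)$.

At least $b$ indices also have $\dist(z,u_i)\geq r(z)$. Summing over
the sets $J$ of $b$ indices,
\[
\E\,r(z)^b\ \leq\ \sum_{J}\E\prod_{i\in J}\dist(z,u_i)
\ =\ \binom{2b-1}{b}\left(\frac{\W(z)}{n}\right)^b
\ \leq\ \left(\frac{4\W(z)}{n}\right)^b . \qedhere
\]
\end{proof}

Put $B(z)=\W(z)+n\dist(z,u)$. Summing
$\dist(u,v)\leq\dist(z,v)+\dist(z,u)$ over $v\in V$, and applying
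Minkowski's inequality, we get
\begin{equation}\label{B:eq}
\W(u)\leq B(z)\qquad\text{and}\qquad\|B(z)\|_b\leq 13\,\W(z)\ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{query:thm}]
The uniform version is the average of the terms~\eqref{X:eq}, with $u$
now the common pivot. By Lemma~\ref{common:lemma},
Lemma~\ref{avg:lemma} applies with $D=n\dist(z,u)$ and $c=12$.

The weighted version is the average of $X_i=\dist(z,s_i)/q(s_i)$,
which has mean $\W(z)$ given the pivots. Both $n\dist(z,u)$ and
$\W(u)$ are at most $B(z)$, so for all $v\in V$,
\begin{equation}\label{sens:eq}
\dist(z,v)\ \leq\ \dist(z,u)+\dist(u,v)\ \leq\
B(z)\left(\frac1n+\frac{\dist(u,v)}{\W(u)}\right)\ =\ 2B(z)\,q(v)\ .
\end{equation}
Thus $0\leq X_i\leq 2B(z)$, and Lemma~\ref{avg:lemma} applies with
$D=B(z)$ and $c=13$.

In either version, $k\geq c^2\epsilon^{-2}$ gives CV at most
$\epsilon$. Since $2^{-b}\leq n^{-a}/2$, taking
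$k\geq 8c^2\epsilon^{-2}\ln(4n^a)$ makes~\eqref{tail:eq} at most
$n^{-a}$.
\end{proof}

\section{All-pairs sum}\label{aps:sec}

\begin{proof}[Proof of Theorem~\ref{aps:thm}]
With single-source computations, return
$\frac12\sum_{z\in V}\hat\W(z)$, using the estimates of
Theorem~\ref{allnodes:thm}. This is unbiased. The standard deviation
of a sum is at most the sum of the standard deviations, so the CV
bound carries over. If all terms have relative error at most
$\epsilon$, then so does their sum, so the tail bound carries over as
well.

With individual distances, let $u$ be the common pivot. We again
sample differences from $u$. Draw $x\in V$ with probability
$\dist(u,x)/\W(u)$, draw $y\in V$ uniformly and independently, and let
\[
X=\frac{n\W(u)}2\left(1+\frac{\dist(x,y)-\dist(u,y)}{\dist(u,x)}\right).
\]
Points $x$ with $\dist(u,x)=0$ are never drawn, and they have
$\W(x)=\W(u)$. Given the pivots, the mean of $X$ is therefore
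\[
\frac{n\W(u)}2+\frac12\sum_{x\in V}\bigl(\W(x)-\W(u)\bigr)=\APS(V)\ .
\]
By the triangle inequality, $0\leq X\leq 2D$ for $D=n\W(u)/2$.
By~\eqref{B:eq}, $\|\W(u)\|_b\leq 13\,\W(z)$ for every $z$, and
summing over $z\in V$ gives $\|D\|_b\leq 13\,\APS(V)$. So
Lemma~\ref{avg:lemma} applies with $c=13$ to the average of $k$ copies
of $X$, drawn independently with the same $u$. Choose $k$ as in the
proof of Theorem~\ref{query:thm}. Each copy needs one new distance, so
the total is $O(n+k)$.
\end{proof}

\section{Extensions and Comments}

\subsection{Universal PPS coefficients}

The structural statement of~\cite{CCK} also follows. Let
$\W^*=\inf_z\W(z)$, taken over the whole space. By~\eqref{B:eq},
$\|\W(u)\|_b\leq 13\W^*$, so $\W(u)\leq 26\W^*$ with probability at
least $1-2^{-b}$. Summing $\dist(z,u)\leq\dist(z,v)+\dist(v,u)$ over
$v\in V$ gives $n\dist(z,u)\leq\W(z)+\W(u)$. On this event, then,
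$B(z)\leq 28\W(z)$ for all $z$, and~\eqref{sens:eq} yields
\[
q(v)\ \geq\ \frac1{56}\cdot\frac{\dist(z,v)}{\W(z)}
\qquad\text{for all $z$ and all $v\in V$ simultaneously.}
\]

\subsection{One pivot suffices for the variance}

Suppose that $u$ in~\eqref{est:eq} is a single uniform point, so that
every node receives the same correction. The triangle inequality
places $Y_i=\dist(z,s_i)+\dist(z,u)-\dist(u,s_i)$ between $0$ and
$2\min\{\dist(z,s_i),\dist(z,u)\}$. Hence
\[
\E Y_i^2\leq 4\,\E\bigl[\dist(z,s_i)\dist(z,u)\bigr]=4\W(z)^2/n^2\ .
\]
Given $u$, the term~\eqref{X:eq} has mean $\W(z)$ and differs from
$nY_i$ by a constant. So the CV is at most $2/\sqrt k$.

\subsection{Sign of the estimates}

The estimate~\eqref{est:eq} is not guaranteed to be nonnegative, which
Theorem~\ref{allnodes:thm} does not require. If nonnegativity is
wanted, the weighted version can be run on a graph with $2b-1+k$
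single-source computations. Its analysis holds for every $b\geq 2$, so
it gives the bounds of Theorem~\ref{allnodes:thm} with larger
constants.

\section{Conclusion}

Uniform sampling estimates the difference $\W(z)-\W(u)$ with an error
proportional to $n\dist(z,u)$, however skewed the distances are. For
the nearer of two random pivots, $n\dist(z,u)$ is at most $\W(z)$ in
root mean square. For the nearest of $O(\log n)$ pivots, it is at most
$2\W(z)$ with high probability. These facts are all that is needed to
estimate every closeness centrality in a graph within the bounds of
Chechik, Cohen and Kaplan.

\begin{thebibliography}{99}

\bibitem{BGS}
K.~Barhum, O.~Goldreich, and A.~Shraibman.
On approximating the average distance between points.
In {\em APPROX-RANDOM}, 2007.

\bibitem{Bav}
A.~Bavelas.
Communication patterns in task-oriented groups.
{\em J. Acoust. Soc. Amer.}, 22:725--730, 1950.

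\bibitem{CK}
A.~Carmel and R.~Krauthgamer.
Stable coresets: Unleashing the power of uniform sampling.
arXiv:2509.22189, 2025.

\bibitem{CCK}
S.~Chechik, E.~Cohen, and H.~Kaplan.
Average distance queries through weighted samples in graphs and metric
spaces: High scalability with tight statistical guarantees.
In {\em APPROX-RANDOM}, LIPIcs 40, pages 659--679, 2015.
Theorem numbers refer to arXiv:1503.08528.

\bibitem{one2all}
E.~Cohen, S.~Chechik, and H.~Kaplan.
Clustering small samples with quality guarantees: Adaptivity with
one2all pps.
In {\em AAAI}, 2018. arXiv:1706.03607.

\bibitem{CDPW}
E.~Cohen, D.~Delling, T.~Pajor, and R.~F. Werneck.
Computing classic closeness centrality, at scale.
In {\em COSN}, pages 37--50, 2014. arXiv:1409.0035.

\bibitem{EW}
D.~Eppstein and J.~Wang.
Fast approximation of centrality.
{\em J. Graph Algorithms Appl.}, 8(1):39--45, 2004.

\bibitem{EM}
H.~Esfandiari and M.~Mitzenmacher.
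Metric sublinear algorithms via linear sampling.
In {\em FOCS}, 2018. arXiv:1807.09302.

\bibitem{FL}
D.~Feldman and M.~Langberg.
A unified framework for approximating and clustering data.
In {\em STOC}, 2011.

\bibitem{Hoe}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HS}
D.~Hsu and S.~Sabato.
Loss minimization and parameter estimation with heavy tails.
{\em J. Mach. Learn. Res.}, 17, 2016. arXiv:1307.1827, Section 3.2.

\bibitem{Ind99}
P.~Indyk.
Sublinear time algorithms for metric space problems.
In {\em STOC}, 1999.

\bibitem{Ind00}
P.~Indyk.
{\em High-dimensional computational geometry}.
PhD thesis, Stanford University, 2000.

\bibitem{KLRSZ}
Karthik C.~S., E.~Lee, Y.~Rabani, C.~Schwiegelshohn, and S.~Zhou.
A fixed parameter sublinear time approximation scheme for metric
min-sum clustering.
arXiv:2610.15148, 2026.

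\bibitem{LS}
M.~Langberg and L.~J. Schulman.
Universal $\epsilon$-approximators for integrals.
In {\em SODA}, 2010.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin.
{\em Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{SSW}
C.-E. S\"arndal, B.~Swensson, and J.~Wretman.
{\em Model Assisted Survey Sampling}.
Springer, 1992.

\bibitem{VX}
K.~Varadarajan and X.~Xiao.
On the sensitivity of shape fitting problems.
In {\em FSTTCS}, 2012. arXiv:1209.4893.

\bibitem{Vose}
M.~D. Vose.
A linear algorithm for generating random numbers with a given
distribution.
{\em IEEE Trans. Software Eng.}, 17(9):972--975, 1991.

\end{thebibliography}

\end{document}
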